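\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\usepackage[hidelinks]{hyperref}
\DeclareMathOperator*{\argmin}{arg\,min}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newcommand{\Sset}{\mathcal S}
\newcommand{\Aset}{\mathcal A}
\newcommand{\E}{\mathbb E}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\1}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{Towards Sharp Rates for Advantage Clipping:\\
Dimension-Free Convergence of Clipped Policy Mirror Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Clipping is a common way to stabilize reinforcement learning (RL). Huang, Liu
and Chen recently analyzed policy mirror descent (PMD) with the advantage
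vector clipped at each state. For constant step sizes, their linear rate under
a strongly convex regularizer needs a sufficiently large step, and their
$O(1/N)$ rate without a regularizer has a constant exponential in the number
of states. We remove both restrictions and bound the error at every state.
With a strongly convex regularizer, clipped PMD converges linearly for every
constant step size. Without one, it converges at rate $O(1/N)$ with a constant
independent of the number of states. For clipping in the maximum norm at
threshold $\alpha$ and effective horizon $H$, we show that the best possible
constant is $(H/\alpha)^{\Theta(H)}$ whenever $\alpha\le H^{1-\xi}$, for any
fixed $\xi>0$. The lower bound uses one three-action instance for all constant
step sizes. Thus clipping can make PMD exponentially slow at constant accuracy.
A small entropy regularizer restores polynomial complexity.
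\end{abstract}

\section{Introduction}

Reinforcement learning is now a standard stage in training large language
models, and its most widely used algorithms rely on clipping. PPO clips the
importance ratio \citep{schulman}. Advantage Clipped Policy Optimization
(ACPO), proposed by \citet{huang}, clips the product of that ratio and the
advantage. Its theoretical model is PMD with gradient clipping, in which the
advantage vector at each state is scaled down to have norm at most $\alpha$.

This scaling gives each state its own step size, which changes over time. The
usual analysis of PMD \citep{agarwal,lan,xiao} adds up differences of Bregman
divergences, and these differences no longer telescope. \citet{huang} restore
the telescoping by increasing the nominal step size whenever clipping tightens
at any state. For a constant step size, which keeps a fixed cap on the size of
the updates, their guarantees are much weaker. The regularized bound contracts
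only for large steps, and the unregularized bound can be exponential in the
number of states.

We determine which of these losses are real. The condition on the step size
and the dependence on the number of states can both be removed. An exponential
dependence on the horizon cannot be removed in the unregularized case, and we
find the order of its exponent.

\subsection{Our Contribution}

\textbf{Regularized problems.} We prove linear convergence at every state, for
every constant step size, threshold and clipping norm
(Theorem~\ref{thm:reg}). After an explicit polynomial burn-in, the contraction
factor is at least as good as that of \citet{huang} for all parameters.\\
\textbf{Unregularized problems.} We prove an $O(1/N)$ bound at every state,
with no dependence on the number of states (Theorem~\ref{thm:unreg}). Let
$H=1/(1-\gamma)$. For the maximum norm, the worst-case exponent in the constant
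falls from $|\Sset|H/\alpha$ to $O(H\log(2H^3/\alpha))$.\\
\textbf{Lower bound.} We show that the new exponent is optimal up to a constant
factor for $\alpha\le H^{1-\xi}$ (Theorem~\ref{thm:lower} and
Corollary~\ref{cor:sharp}). Clipping in the maximum norm is inactive for
$\alpha\ge H$.

\section{Preliminaries}\label{sec:prelim}

Consider a finite Markov decision process (MDP) with states $\Sset$, a set
$\Aset$ of $m\ge2$ actions, transition kernel $P$, costs $c(s,a)\in[0,1]$ and
discount factor $\gamma\in[0,1)$. Put $H=1/(1-\gamma)$. Each state has a
continuous regularizer $h_s:\Delta(\Aset)\to[0,\bar h]$. We assume that
$h_s-\mu\psi$ is convex for some $\mu\ge0$, where
$\psi(p)=\sum_ap(a)\log p(a)$. That is, $h_s$ is $\mu$-strongly convex relative
to the KL divergence.

The value $V^\pi(s)$ is the expected discounted sum of
$c(s_t,a_t)+h_{s_t}(\pi(\cdot\mid s_t))$ starting from $s$. We define
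$Q^\pi(s,a)$ in the same way with first action $a$, and set
$A^\pi(s,a)=Q^\pi(s,a)-V^\pi(s)$. Values and advantages are bounded in absolute
value by $B=(1+\bar h)H$. We fix an optimal policy $\pi^*$, with value $V^*$,
and a stationary state distribution $\nu^*$ of $\pi^*$.

\subsection{Policy Mirror Descent with Gradient Clipping}

Fix a threshold $\alpha>0$ and any norm on $\mathbb R^m$. After rescaling both,
we may assume
\[
\norm{x}_\infty\le\norm{x}\le K\norm{x}_\infty .
\]
For the $\ell_p$ norm we take $K=m^{1/p}$. Algorithm~1 of \citet{huang}, which
we call \emph{clipped PMD}, starts from the uniform policy $\pi_0$ and sets
\begin{equation}\label{eq:update}
\begin{aligned}
\lambda_k(s)&=\frac{\alpha}{\max\{\alpha,\norm{A^{\pi_k}(s,\cdot)}\}},\\
\pi_{k+1}(\cdot\mid s)&=\argmin_{p\in\Delta(\Aset)}
\Big\{\eta_k\lambda_k(s)\big[\ip{A^{\pi_k}(s,\cdot)}{p}+h_s(p)\big]
+\KL\big(p\,\|\,\pi_k(\cdot\mid s)\big)\Big\}.
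\end{aligned}
\end{equation}
We write
\[
e_k=V^{\pi_k}-V^*\ge0,\qquad
D_k(s)=\KL\big(\pi^*(\cdot\mid s)\,\|\,\pi_k(\cdot\mid s)\big),\qquad
F_k=\E_{\nu^*}[e_k],\qquad \mathcal D_k=\E_{\nu^*}[D_k],
\]
and $\kappa=\inf_{k,s}\lambda_k(s)$. Note that
$\kappa\ge\min\{1,\alpha/(KB)\}$, $D_0(s)\le\log m$ and
$F_k\le\norm{e_k}_\infty$.

\subsection{Known Guarantees}

Let $\eta_k\equiv\eta$. For $\mu>0$, Theorem~1 of \citet{huang} bounds
$F_N+(\mu+1/\eta)\mathcal D_N$ by a multiple of
\begin{equation}\label{eq:old1}
\max\Big\{\gamma,\frac1{\kappa(1+\eta\mu)}\Big\}^N,
\end{equation}
with an a priori lower bound used for $\kappa$. This decays only if
$\eta\mu>1/\kappa-1$. For $h=0$, their Theorem~2, with the constant given in
their Theorem~A.1(iv), states that
\begin{equation}\label{eq:old2}
F_N\le\frac{C_0H}{N}\Big[\gamma F_0+\frac{\log m}{\eta\min_s\lambda_0(s)}\Big],
\qquad C_0=\exp\Big(\frac K\alpha\sum_{s\in\Sset}e_0(s)\Big).
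\end{equation}
The exponent of $C_0$ can be of order $K|\Sset|H/\alpha$.

\section{Dimension-Free Convergence of Clipped Policy Mirror Descent}

With a regularizer, we use the potential $e_k(s)+\mu D_k(s)$. Its coefficients
do not involve the step size, so a change in the clipping factor costs nothing.
The proofs for this section are in Appendix~\ref{app:upper}.

\begin{theorem}[Convergence with a strongly convex regularizer]\label{thm:reg}
Let $\mu>0$ and $M=\norm{e_0}_\infty+\mu\log m$.
\begin{enumerate}
\item \textbf{Arbitrary step sizes.} For any $\eta_k>0$, put
$\theta_k=\eta_k\mu\kappa/(1+\eta_k\mu\kappa)$. Then for all $N\ge0$,
\[
\max_{s}\big[e_N(s)+\mu D_N(s)\big]\le
M\prod_{k<N}\Big(1-\frac{\theta_k}{H}\Big).
\]
\item \textbf{Constant step sizes.} Let $\eta_k\equiv\eta>0$, so that
$\theta_k\equiv\theta$. Put $M'=M+B\sqrt{M/\mu}$ and
$N_0=\big\lceil\frac{2H}{\theta}\log\big(1+\frac{4KHM'}{\alpha\theta}\big)\big\rceil$.
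Then for all $N\ge N_0$,
\[
F_N+\Big(\mu+\frac1\eta\Big)\mathcal D_N\le\frac{3M}{\theta}\,\rho_*^{\,N-N_0},
\qquad \rho_*=\max\Big\{\gamma,\frac1{1+\eta\mu\kappa}\Big\}<1 .
\]
\end{enumerate}
\end{theorem}

Since $1+\eta\mu\kappa\ge\kappa(1+\eta\mu)$, the factor $\rho_*$ never exceeds
the factor in \eqref{eq:old1}.

Without a regularizer, the difficulty is that a state may suppress its optimal
action with large steps and then have to recover it with small ones. We charge
each decrease of the step size to a decrease of the errors, and sum these
charges over a geometric grid of times. Let $\chi=m^{1/p}$ for the $\ell_p$
norm, $1\le p\le\infty$, and $\chi=Km$ for any other norm. When $h=0$, all
thresholds $\alpha\ge KH$ give the same unclipped iterates, so it suffices to
treat $\alpha\le KH$.

\begin{theorem}[Convergence without a regularizer]\label{thm:unreg}
Let $h=0$, $\eta_k\equiv\eta>0$ and $0<\alpha\le KH$. Put
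\[
n_0=\Big\lceil\frac{\log m}{\eta\alpha}\Big\rceil,\qquad
\Gamma=\lceil15\chi\rceil+1,\qquad
J=\Big\lceil4H\log\frac{12KH^3}{\alpha}\Big\rceil .
\]
\begin{enumerate}
\item \textbf{Initial phase.} For every integer $j\ge0$ and all
$N\ge n_0\Gamma^j$,
\[
\norm{e_N}_\infty\le6H^2\exp\big(-j/(4H)\big).
\]
\item \textbf{Summable errors.} Every state satisfies
$\sum_{k\ge0}e_k(s)\le9KH^2\Gamma^Jn_0$. In particular, for all $N\ge1$,
\[
\norm{e_N}_\infty\le\frac{9KH^2\,\Gamma^J\,n_0}{N}.
\]
\end{enumerate}
\end{theorem}

For the maximum norm, $K=1$ and $\Gamma=16$, so the size of the MDP enters only
through $\log m$. For every norm, the exponent is logarithmic in $1/\alpha$,
whereas in \eqref{eq:old2} it is linear.

\section{Lower Bound for Constant Step Sizes}

Unclipped PMD satisfies $\norm{e_N}_\infty\le(H^2+H\log m/\eta)/N$
\citep{agarwal}. Clipping shrinks a step by a factor of at most $KH/\alpha$, so
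one might expect a polynomial bound for clipped PMD as well. The next theorem
rules this out. Its proof is in Appendix~\ref{app:lower}.

\begin{theorem}[Lower bound without a regularizer]\label{thm:lower}
For every $\xi\in(0,1)$ there are $c_\xi,H_\xi>0$ with the following property.
Let $H\ge H_\xi$ and $0<\alpha\le H^{1-\xi}$. There is an MDP with discount
factor $1-1/H$, three actions, $O(H\log(H/\alpha))$ states and $h=0$ on which
clipped PMD satisfies
\[
\min_{s}e_N(s)\ge\alpha^{1/5}H^{4/5}
\qquad\text{for all }
N\le\Big(\frac H\alpha\Big)^{c_\xi H}\Big\lceil\frac1{\eta\alpha}\Big\rceil .
\]
This holds for every constant step size $\eta>0$ and every norm with
$\norm{\cdot}_\infty\le\norm{\cdot}\le\norm{\cdot}_1$.
\end{theorem}

The instance is a chain in which each state learns its optimal action later
than the preceding state. Under clipping, an apparent disadvantage of order
$\alpha$ suppresses an action about as fast as a very large advantage restores
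it. One state can therefore multiply the learning time by a constant while
giving up only $O(\alpha)$ of the error. Even this loss is too large to reach
the exponent $H\log(H/\alpha)$. We recover almost all of it with a third action,
whose large advantage saturates the clipping and nearly freezes the odds of the
other two.

\begin{corollary}[The optimal constant]\label{cor:sharp}
For clipping in the maximum norm with $h=0$, let $C^*(H,\alpha)$ be the least
constant such that $\norm{e_N}_\infty\le C^*(H,\alpha)\,n_0/N$ for all finite
MDPs with horizon $H$, all constant step sizes and all $N\ge1$. For
$H\ge H_\xi$ and $\alpha\le H^{1-\xi}$, with $H_\xi$ large enough,
\[
\log C^*(H,\alpha)=\Theta_\xi\big(H\log(H/\alpha)\big).
\]
The same is true with $F_N$ in place of $\norm{e_N}_\infty$.
\end{corollary}

For a fixed threshold the optimal constant is thus $H^{\Theta(H)}$. By
Theorem~\ref{thm:reg}, this cost can be avoided without changing the step size
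or the threshold.

\begin{corollary}[Regularization restores polynomial complexity]\label{cor:ent}
Let $\varepsilon\in(0,1]$ and $\alpha\le KH$. Run clipped PMD with any constant
step size $\eta$ and $h_s(p)=\mu\KL(p\,\|\,\pi_0(\cdot\mid s))$, where
$\mu=\varepsilon/(2H\log m)$. Then $\pi_N$ is $\varepsilon$-optimal at every
state of the unregularized MDP once
\[
N\ge H\Big(1+\frac{4KH^2\log m}{\eta\alpha\varepsilon}\Big)\log\frac{4H}{\varepsilon}.
\]
\end{corollary}

\section{Related Work}

\paragraph{Policy Mirror Descent.}
Our basic one-step inequality comes from \citet{lan}; see also \citet{xiao}.
Without clipping, \citet{cen} and \citet{zhan} prove linear convergence in the
maximum norm for regularized problems. For a constant step and $\kappa=1$, the
factor in Theorem~\ref{thm:reg}(1) is that of \citet{zhan}, whose divergence is
generated by the regularizer. \citet{chen} obtain the factor
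$\max\{\gamma,1/(1+\eta\mu)\}$ for every constant step with a
temporal-difference critic. They also allow fixed coordinate weights in the
critic, while the policy step is common to all states. For unregularized
problems, linear rates are known for growing or adaptive steps
\citep{xiao,johnson,nanda}, including large state-dependent steps
\citep{bhandari}. Constant steps give instance-dependent linear rates
\citep{khodadadian,liu}. The additional difficulty here is that the step sizes
are set by clipping and can decrease at different times in different states.

\paragraph{Clipping Mechanisms.}
The closest work is \citet{huang}, and \eqref{eq:old1}--\eqref{eq:old2} are the
best constant-step bounds for \eqref{eq:update} that we know of. The idea of
controlling the variation of the clipping factors through the monotone decrease
of the values is theirs (Lemma~A.7 of that paper). They take a maximum over
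states at each iteration, which leads to the sum over $\Sset$ in
\eqref{eq:old2}. We keep the estimate local to each state.

\paragraph{Lower Bounds.}
\citet{li} show that vanilla softmax policy gradient can take exponential time
on a chain with three actions. We borrow from them the general plan of letting
delays compound along a chain. Their slowdown involves the visitation and action
probabilities that multiply the vanilla gradient. These factors are absent from
PMD, and our delays come from clipping.

\section{Conclusion}

Clipped PMD converges at rates independent of the number of states for every
constant step size. Strongly convex regularization gives a linear rate with
polynomial complexity. Without it, the optimal constant in the $1/N$ rate for
the maximum norm is $(H/\alpha)^{\Theta(H)}$. We have not determined the leading
constant in this exponent, the behavior for $\alpha=H^{1-o(1)}$, or whether the
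factor $\log\Gamma$ is needed for other norms with many actions. Like the
theorems they improve, our results concern the exact tabular update
\eqref{eq:update} and do not cover the sample-based ACPO objective.

\begin{center}{\LARGE\bfseries Appendix}\end{center}
\appendix

Appendix~\ref{app:upper} proves the upper bounds, Appendix~\ref{app:lower}
constructs the hard instance, and Appendix~\ref{app:cor} derives the
corollaries.

\section{Proof of Theorems~\ref{thm:reg} and~\ref{thm:unreg}}\label{app:upper}

\subsection{Notation}

Write $V_k=V^{\pi_k}$ and $P_{s,a}V=\sum_{s'}P(s'\mid s,a)V(s')$, and let $P^*$
be the state transition matrix of $\pi^*$. For $p\in\Delta(\Aset)$ define
\[
\mathcal T^pV(s)=\sum_ap(a)\big[c(s,a)+\gamma P_{s,a}V\big]+h_s(p).
\]
For a policy $\pi$, the operator $\mathcal T^\pi$ uses $p=\pi(\cdot\mid s)$ at
state $s$. Put $\widehat V_k=\mathcal T^{\pi_{k+1}}V_k$. The Bellman equation
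gives $\mathcal T^{\pi^*}V_k-V^*=\gamma P^*e_k$.

In the setting of Theorem~\ref{thm:unreg}, with a state $s$ fixed, we abbreviate
\begin{gather*}
y_k=e_k(s),\qquad \hat y_k=\widehat V_k(s)-V^*(s),\qquad x_k=\gamma(P^*e_k)(s),\\
A_k=A^{\pi_k}(s,\cdot),\qquad R_k=\max\{\alpha,\norm{A_k}\}\in[\alpha,KH].
\end{gather*}
In that setting $0\le e_k\le H$ and
\begin{equation}\label{eq:adv}
A_k(a)=A^{\pi^*}(s,a)+\gamma P_{s,a}e_k-y_k,\qquad A^{\pi^*}(s,a)\ge0 .
\end{equation}

\subsection{Useful lemmas}

The first lemma is known \citep{lan,huang}. We include its short proof.

\begin{lemma}[One-step inequality]\label{lem:step}
Let $t=\eta_k\lambda_k(s)$. For every $p\in\Delta(\Aset)$,
\begin{equation}\label{eq:three}
t\big[\widehat V_k(s)-\mathcal T^pV_k(s)\big]\le
\KL(p\,\|\,\pi_k(\cdot\mid s))-(1+\mu t)\KL(p\,\|\,\pi_{k+1}(\cdot\mid s)).
\end{equation}
Moreover, $V_{k+1}\le\widehat V_k\le V_k$ at every state.
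\end{lemma}

\begin{proof}
Up to a constant, the objective in \eqref{eq:update} is
$\phi(p)=t\,\mathcal T^pV_k(s)+\KL(p\,\|\,\pi_k(\cdot\mid s))$. Inductively
$\pi_k$ has full support, so $\phi-(1+\mu t)\psi$ is finite and convex. The
inward slope of $\psi$ at the boundary is $-\infty$, so the minimizer $p^+$ has
full support. The first-order condition then gives
$\phi(p)\ge\phi(p^+)+(1+\mu t)\KL(p\,\|\,p^+)$. Dropping the KL term in
$\phi(p^+)$ yields \eqref{eq:three}. The choice $p=\pi_k(\cdot\mid s)$ gives
$\widehat V_k\le V_k$. Iterating the monotone contraction
$\mathcal T^{\pi_{k+1}}$ gives $V_{k+1}\le\widehat V_k$.
\end{proof}

The rest of this subsection assumes the setting of Theorem~\ref{thm:unreg}. By
Lemma~\ref{lem:step}, $x_k$ and $y_k$ are nonincreasing and
$y_{k+1}\le\hat y_k$. Sum \eqref{eq:three} with $p=\pi^*(\cdot\mid s)$ and
$t=\eta\alpha/R_k$, and note that
$\hat y_k-x_k=\ip{A_k}{\pi_{k+1}(\cdot\mid s)-\pi^*(\cdot\mid s)}$. This gives
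\begin{equation}\label{eq:regret}
\sum_{k<N}\frac{\hat y_k-x_k}{R_k}\le n_0\quad\text{for all }N,
\qquad\qquad |\hat y_k-x_k|\le2R_k .
\end{equation}

\begin{lemma}[Local variation of the clipping factor]\label{lem:var}
There is a nonnegative nonincreasing sequence $z_k$ such that $R_k+z_k$ is
nonincreasing and $z_k\le\sum_{s'}w(s')e_k(s')$. The weights $w\ge0$ do not
depend on $k$ and have total mass at most $2\chi$.
\end{lemma}

\begin{proof}
For a general norm take $z_k=K(y_k+\sum_aP_{s,a}e_k)$. By \eqref{eq:adv} and the
monotonicity of $e_k$, we have $\norm{A_{k+1}-A_k}\le z_k-z_{k+1}$. The total
mass is $K(m+1)\le2\chi$.

For the $\ell_p$ norm, let $U_k$ and $L_k$ be the norms of the positive and
negative parts of $A_k$, and put $\delta=y_k-y_{k+1}\ge0$. By \eqref{eq:adv},
$A_{k+1}\le A_k+\delta\1$ and $A_k\ge-y_k\1$. Hence
\[
U_{k+1}\le U_k+K\delta,\qquad L_{k+1}-L_k+K\delta\ge0,\qquad L_k\le Ky_k .
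\]
Since $\norm{A_k}_p=\norm{(U_k,L_k)}_p$,
\[
R_{k+1}-R_k\le(U_{k+1}-U_k)_++(L_{k+1}-L_k)_+\le2K\delta+L_{k+1}-L_k .
\]
Thus $z_k=2Ky_k-L_k\in[0,2\chi y_k]$ has the required properties.
\end{proof}

Set $\zeta_k=x_k+2z_k$. This sequence is nonnegative and nonincreasing. It is
bounded by a fixed nonnegative combination of the errors $e_k(s')$ with total
mass at most $5\chi$.

\begin{lemma}[Delayed Bellman inequality]\label{lem:lag}
For $0\le n<N$,
\[
(N-n)(y_N-x_n)\le KHn_0+\sum_{k<n}(\zeta_k-\zeta_N).
\]
\end{lemma}

\begin{proof}
We may assume $y_N>x_n$. Let $\bar R=\max_{n\le k<N}R_k$. For $n\le k<N$ we have
$\hat y_k-x_k\ge y_N-x_n>0$, so \eqref{eq:regret} gives
\[
(N-n)(y_N-x_n)\le\bar Rn_0+\sum_{k<n}\frac{\bar R}{R_k}(x_k-\hat y_k)_+ .
\]
Fix $k<n$. Lemma~\ref{lem:var} gives $\bar R\le R_k+z_k-z_N$. Since
$\hat y_k\ge y_N>x_n\ge x_N$, we also have
$(x_k-\hat y_k)_+\le\min\{x_k-x_N,\,2R_k\}$. The $k$th summand is therefore at
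most $(x_k-x_N)+2(z_k-z_N)=\zeta_k-\zeta_N$. Finally, $\bar R\le KH$.
\end{proof}

\subsection{Convergence proofs}

\begin{proof}[Proof of Theorem~\ref{thm:reg}]
\textbf{Part 1.}
Let $t=\eta_k\lambda_k(s)$. Lemma~\ref{lem:step} with $p=\pi^*(\cdot\mid s)$
gives
\begin{equation}\label{eq:rec}
e_{k+1}(s)+\Big(\mu+\frac1t\Big)D_{k+1}(s)\le\gamma(P^*e_k)(s)+\frac1tD_k(s).
\end{equation}
Put $\vartheta=\mu t/(1+\mu t)\ge\theta_k$ and $\Phi_k=e_k+\mu D_k$. Multiply
\eqref{eq:rec} by $\vartheta$ and add the inequality
$(1-\vartheta)e_{k+1}(s)\le(1-\vartheta)e_k(s)$. We obtain
\[
\Phi_{k+1}(s)\le(1-\vartheta)\Phi_k(s)+\vartheta\gamma(P^*e_k)(s)
\le\Big(1-\frac{\theta_k}H\Big)\norm{\Phi_k}_\infty .
\]
Since $\norm{\Phi_0}_\infty\le M$, the claim follows.

\medskip\noindent\textbf{Part 2.}
Let $\rho=1-\theta/H$. At a state $s$ we have
$A^\pi(s,\cdot)=q^\pi-\ip{\pi(\cdot\mid s)}{q^\pi}\1$, where
$q^\pi(a)=c(s,a)+\gamma P_{s,a}V^\pi\in[0,B]$. The entries of
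$q^{\pi_k}-q^{\pi^*}$ lie in $[0,\norm{e_k}_\infty]$. By Pinsker's inequality and
Part~1,
\[
\norm{A^{\pi_k}(s,\cdot)-A^{\pi^*}(s,\cdot)}_\infty
\le\norm{e_k}_\infty+B\sqrt{D_k(s)/2}\le M'\rho^{k/2}.
\]
Hence $\delta_k:=\max_s|1/\lambda_{k+1}(s)-1/\lambda_k(s)|$ is at most
$2KM'\rho^{k/2}/\alpha$. The choice of $N_0$ gives
\[
\sum_{k\ge N_0}\delta_k\le\frac{4KHM'}{\alpha\theta}\rho^{N_0/2}\le1 .
\]
Define $\Psi_k=F_k+\E_{\nu^*}[(\mu+\frac1{\eta\lambda_k})D_k]$. Since
$\lambda_k\le1$, we have
$\mu+\frac1{\eta\lambda_{k+1}}\le(1+\delta_k)(\mu+\frac1{\eta\lambda_k})$.
Averaging \eqref{eq:rec} over the stationary distribution $\nu^*$ now gives
\[
\Psi_{k+1}\le(1+\delta_k)\Big(\gamma F_k+\E_{\nu^*}\Big[\frac{D_k}{\eta\lambda_k}\Big]\Big)
\le(1+\delta_k)\rho_*\Psi_k .
\]
We have $\prod_{k\ge N_0}(1+\delta_k)\le3$ and
$\Psi_{N_0}\le\norm{\Phi_{N_0}}_\infty/\theta\le M/\theta$. Also
$\Psi_N\ge F_N+(\mu+1/\eta)\mathcal D_N$. These facts prove the claim.
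\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:unreg}]
\textbf{Part 1.}
Put $n_j=n_0\Gamma^j$ and $b=(1-\frac1{4H})^{-1}\le4/3$. Fix an integer $I\ge0$
and let
\[
S=\max_{s'}\sum_{j=0}^Ib^je_{n_j}(s').
\]
Work at a state $s$ attaining the maximum, and set
$\Delta_i=\zeta_{n_i}-\zeta_{n_{i+1}}\ge0$. Splitting each difference at the grid
points gives
\[
\sum_{k<n_j}(\zeta_k-\zeta_{n_{j+1}})\le n_0\zeta_0+\sum_{i=0}^j\min\{n_{i+1},n_j\}\Delta_i .
\]
Apply Lemma~\ref{lem:lag} with $(n,N)=(n_j,n_{j+1})$. Using
$KH+\zeta_0\le6\chi H$ and $\Gamma-1\ge15\chi$, we get
\begin{equation}\label{eq:grid}
y_{n_{j+1}}-x_{n_j}\le\frac1{15\chi}\Big[6\chi H\,\Gamma^{-j}
+\sum_{i=0}^j\min\{\Gamma^{i+1-j},1\}\Delta_i\Big].
\end{equation}
Multiply \eqref{eq:grid} by $b^j$ and sum over $0\le j\le I$. The left side is at
least $(S-H)/b-\gamma S$. For the right side, $b/\Gamma\le1/12$ gives
\[
\sum_{j\ge0}(b/\Gamma)^j\le2,\qquad
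\sum_{j\ge i}b^j\min\{\Gamma^{i+1-j},1\}=b^i\Big(1+\frac b{1-b/\Gamma}\Big)\le3b^i .
\]
Summation by parts gives
\[
\sum_{i=0}^Ib^i\Delta_i\le\zeta_{n_0}+\Big(1-\frac1b\Big)\sum_{i=1}^Ib^i\zeta_{n_i}
\le5\chi H+5\chi\Big(1-\frac1b\Big)S .
\]
Altogether, $(S-H)/b-\gamma S\le2H+(1-1/b)S$. Since $2/b-1-\gamma=1/(2H)$, we
conclude that $S\le6H^2$. Hence $\norm{e_{n_I}}_\infty\le6H^2b^{-I}$, and
monotonicity finishes Part~1.

\medskip\noindent\textbf{Part 2.}
Let $n=n_J$. By Part~1, $\norm{e_n}_\infty\le\alpha/(2KH)$. Fix any state. For
$n\le k\le k'$, \eqref{eq:adv} shows that each entry of $A_{k'}-A_k$ is a
difference of two numbers in $[0,\norm{e_n}_\infty]$. Thus
$|R_{k'}-R_k|\le\alpha/(2H)$, and $R_+=\sup_{k\ge n}R_k$ satisfies
$R_+\le(1+\frac1{2H})R_k$ for all $k\ge n$.

The two inequalities in \eqref{eq:regret} give
$\sum_{k=n}^{N-1}(\hat y_k-x_k)/R_k\le n_0+2n\le3n$. Multiplying by $R_+\le KH$
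yields
\[
\sum_{k=n}^{N-1}y_{k+1}\le3nKH+\Big(1+\frac1{2H}\Big)\sum_{k=n}^{N-1}x_k .
\]
Let $S'=\max_s\sum_{k=n}^Ne_k(s)$. Since $\gamma(1+\frac1{2H})\le1-\frac1{2H}$,
we obtain $S'\le H+3nKH+(1-\frac1{2H})S'$. So $S'\le8nKH^2$ for every $N$. The
terms with $k<n$ add at most $nH$, which proves the bound on the sum. Finally,
$Ne_N(s)\le\sum_ke_k(s)$ by monotonicity.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\subsection{Notation}

We first build an MDP with discount factor $\beta=2\gamma-1=1-2/H$, and convert
it to discount $\gamma$ at the end. Values are measured in units of $\alpha$, so
they lie in $[0,\Lambda]$ with $\Lambda=H/(2\alpha)$. Set
\begin{gather*}
r=\lceil4/\xi\rceil,\qquad \omega=\frac1{5(r+4)},\qquad
\epsilon=\Lambda^{-r},\qquad v=\eta\alpha,\\
\tau=\Big\lceil\frac{(2r+2)\log\Lambda}{v}\Big\rceil,\qquad
W=\lceil\Lambda^{r+2}\rceil\,\tau .
\end{gather*}
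Throughout, $H$ is sufficiently large in terms of $\xi$. All $O(\cdot)$,
$\Theta(\cdot)$ and $o(\cdot)$ estimates refer to $H\to\infty$ with $\xi$ fixed.
They are uniform in $\alpha$, $\eta$, the norm and the position in the chain.
Since $\Lambda\ge H^{\xi/2}$, we have $H\le\Lambda^{r/2}$, and hence
$\beta\epsilon+\epsilon^2\le\epsilon$.

\paragraph{Specifying actions.}
There are two absorbing states, with costs $0$ and $1$. Every other state has
actions $1,2,3$, which lead only to earlier states. Adding a state therefore
does not affect the iterates at earlier states.

Given an earlier state $X$, we can realize $Q=q+wV(X)$ for any $0\le w\le\beta$
and $0\le q\le(1-w)\Lambda$. To do so, give the action the cost
$\vartheta=q/((1-w)\Lambda)$ in the original units, and move to $X$ with
probability $w/\beta$. Otherwise move to an absorbing state, choosing the one of
cost $1$ with conditional probability $\vartheta$. We specify actions by such
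formulas.

\paragraph{Debts.}
At a given state, write $Q_k(a)$, $V_k$ and $A_k$ for the quantities under
$\pi_k$, and put $R_k=\max\{1,\norm{A_k}\}\le3\Lambda$. By Lemma~\ref{lem:step},
$V_k$ is nonincreasing. Define the \emph{debt} of action $a$ by
\[
G_k(a)=\sum_{i<k}\frac{Q_i(a)-Q_i(2)}{R_i},
\qquad\text{so that}\qquad
\frac{\pi_k(a)}{\pi_k(2)}=\exp(-vG_k(a)).
\]
We use three facts.
\begin{itemize}
\item[(D1)] A debt changes by at most $2$ per iteration.
\item[(D2)] If the debt of an action exceeds that of some other action by at
least $\tau$, its probability is at most $\Lambda^{-2r-2}$. Hence $V_k$ is within
$\epsilon^2$ of a convex combination of the $Q_k$-values of the remaining
actions.
\item[(D3)] Suppose $Q_k(2)=Q_k(3)$, and let $g_k=Q_k(1)-Q_k(2)$. The increment
of $G_k(1)$ has the sign of $g_k$ and size at least $\min\{|g_k|,1/2\}$. It
equals $g_k$ if $|g_k|\le1/2$. It equals $-1+o(1)$ if $g_k\le-2$ and
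$G_k(1)\ge\tau$.
\end{itemize}
For (D3), put $p=\pi_k(1)$. Then $A_k=g_k(1-p,-p,-p)$, so
$(1-p)|g_k|\le\norm{A_k}\le(1+p)|g_k|$.

\paragraph{Profiles, steps and signals.}
For integers $T\ge t\ge W/\epsilon$, a state has \emph{profile}
$(\ell,\delta,t,T)$ if
\begin{itemize}
\item[(P1)] $V_k\ge\ell-\epsilon$ for $k<t$, and $V_k\le\ell+\epsilon$ for $k\ge W$;
\item[(P2)] $V_k\ge\ell-2\delta$ for $t\le k<T$;
\item[(P3)] $V_k\le\epsilon$ for $k\ge T+W$.
\end{itemize}
So the value stays at the \emph{level} $\ell$, may dip slightly at time $t$, and
collapses at time $T$. If $t=T$, condition (P2) is empty, and we call the state a
\emph{step} with level $\ell$ and time $T$.

The levels will be explicit numbers that decrease along the chain and lie in
$[2\Lambda^{0.8},\Lambda^{0.9}]$. We assume this in the lemmas and verify it in
Section~\ref{sec:assemble}. It ensures that all the formulas for $Q$ below can be
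realized.

The \emph{signal} of a step $X$ with level $\ell_X$ and time $t$ is
$\sigma=1-V(X)/\ell_X$. Its value under $\pi_k$ always lies in
$[-\Lambda^{0.2},1]$, and
\begin{equation}\label{eq:signal}
\sigma_k\le\frac{\epsilon}{\ell_X}\ \ (k<t),\qquad
\sigma_k\ge-\frac{\epsilon}{\ell_X}\ \ (k\ge W),\qquad
\sigma_k\ge1-\frac{\epsilon}{\ell_X}\ \ (k\ge t+W).
\end{equation}
We also regard the constant $\sigma\equiv1$ as a signal with time $0$.

\subsection{Useful lemmas}

\begin{lemma}[A first step]\label{lem:warm}
Let $n=O(\log\Lambda)$ be the least integer with $(9/8)^{n-1}\ge2\Lambda^{2r+2}$.
Put $z_0=\Lambda^{0.9}$ and $z_i=\beta z_{i-1}-1$. Let $Z_0$ have
$Q=(0,4z_0,\Lambda)$, and let $Z_i$ have $Q=(\beta V(Z_{i-1}),z_i,z_i)$ for
$1\le i\le n$. Then $Z_n$ is a step with level $z_n$.
\end{lemma}

\begin{proof}
Let $t_i$ be the first $k$ with $V_k(Z_i)<z_i-\epsilon$, and let $t_i'$ be the
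first $k$ with $V_k(Z_i)\le\epsilon$.

At $Z_0$ we have $\Lambda/2\le R_k\le3\Lambda$, so the increments of $G_k(1)$ lie
in $[-8\Lambda^{-0.1},-\Lambda^{-0.1}]$. Also $G_k(3)\ge0$. For
$k\le\Lambda^{0.1}/(8v)$ we get $\pi_k(1)<3/4$ and $V_k\ge z_0$. Thus
$t_0>\Lambda^{0.1}/(8v)$, and in particular $t_0\ge\tau$. By (D2),
$t_0'\le\lceil\Lambda\rceil\tau$.

At $Z_i$ the gap $g_k$ is nonincreasing. It is at least $1/2$ before $t_{i-1}$
and at most $-2$ from $t_{i-1}'$ on. By (D3), $t_i$ and $t_i'$ are finite. At
$k=\lfloor9t_{i-1}/8\rfloor$, (D1) and (D3) give $G_k(1)\ge t_{i-1}/4$.
Inductively $t_{i-1}\ge t_0$, so
$\pi_k(1)\le\exp(-\Lambda^{0.1}/32)\le\epsilon/\Lambda$ and
$V_k\ge z_i-\epsilon$. Hence $t_i>9t_{i-1}/8$, and so
$t_n\ge t_{n-1}\ge W/\epsilon$.

At time $t_i$ we must have $g_k<0$ and, by (D2), $G_k(1)<\tau$. Both inequalities
persist. By (D3), $G_k(1)\le-\tau$ at $k=\max\{t_i,t_{i-1}'\}+4\tau$, and there
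$V_k\le\beta\epsilon+\epsilon^2\le\epsilon$. Therefore
$t_i'-t_i\le t_{i-1}'-t_{i-1}+4\tau$, and
$t_n'-t_n\le(\lceil\Lambda\rceil+4n)\tau\le W$.

Finally, at $Z_n$ we have $G_W(1)\ge W/2\ge\tau$, so $V_W\le z_n+\epsilon$. Thus
$Z_n$ is a step with time $t_n$.
\end{proof}

The next lemma postpones the collapse at the price of a dip of constant size.

\begin{lemma}[Delay]\label{lem:delay}
Let $X$ be a step with level $\ell$ and time $T$. Let $\sigma$ be a signal with
time $t\le T/(1+\omega)$, and let $u\in[\omega,2/5]$. Define $Y$ by
\[
Q(1)=\beta V(X),\qquad Q(2)=Q(3)=\beta\ell-u\sigma .
\]
Then there is $T'=T+u(T-t)+o(T)$ such that the following holds. If $t>0$, then
$Y$ has profile $(\beta\ell,1,t,T')$. If $t=0$, then $Y$ is a step with level
$\beta\ell-u$ and time $T'$.
\end{lemma}

\begin{proof}
Exclude the windows of length $W$ that start at $0$, $t$ and $T$. By (D1) they
contribute $O(W)=o(T)$ to the debt. Outside them, $g_k=O(\epsilon)$ before $t$,
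$g_k=u+O(\epsilon)$ between $t$ and $T$, and $g_k\le-2$ after $T$. By (D3),
$G_{T+W}(1)=u(T-t)+o(T)$, which exceeds $\tau$.

Let $T'$ be the first $k>T+W$ with $G_k(1)<\tau$. From $T+W$ until then the
increments are $-1+o(1)$, so $T'$ has the stated size. By (D2),
$V_{T'-1}\ge\beta\ell-u-\epsilon^2$, and by monotonicity the same bound holds at
earlier times. By (D3), $G_{T'+4\tau}(1)\le-\tau$, so
$V_{T'+4\tau}\le\beta\epsilon+\epsilon^2\le\epsilon$.

It remains to check (P1). If $t>0$, all three $Q$-values are at least
$\beta\ell-\epsilon$ before $t$ and at most $\beta\ell+\epsilon$ from $W$ on. If
$t=0$, then $g_k\ge u/2$ for all $k<T$. In that case $G_W(1)\ge uW/2\ge\tau$, so
$V_W\le\beta\ell-u+\epsilon$.
\end{proof}

The last lemma replaces a dip by a much smaller one that starts earlier. This is
where the third action is used.

\begin{lemma}[Repair]\label{lem:repair}
Let $Y$ have profile $(\ell,\delta,t,T)$ with $(1+\omega)t\le T\le3t/2$. Suppose
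that $\delta'=\delta\Lambda^{-1/2}$ lies in $[\Lambda^{-r/2},\Lambda^{-1/2}]$. Let
$\sigma$ be the signal of an earlier step with time $t$, and let $\sigma^-$ be a
signal with time $t^-\le t/(1+\omega)$. Define $Y'$ by
\[
Q(1)=\beta V(Y),\qquad Q(2)=\beta\ell-\delta'\sigma^-,\qquad
Q(3)=\beta\ell+1-\tfrac12\ell\sigma .
\]
Then there is $T'=(1+o(1))T$ such that the following holds. If $t^->0$, then $Y'$
has profile $(\beta\ell,\delta',t^-,T')$. If $t^-=0$, then $Y'$ is a step with
level $\beta\ell-\delta'$ and time $T'$.
\end{lemma}

\begin{proof}
Note that $\epsilon=o(\delta')$ and $\tau\le W\le\epsilon t=o(\delta't)$.

\emph{Stage 1: $k<t$.} By \eqref{eq:signal},
$Q_k(3)-Q_k(2)\ge1-\epsilon-\delta'\Lambda^{0.2}\ge1/2$. So
$G_k(3)\ge W/(6\Lambda)\ge\tau$ for $W\le k\le t$. For $W\le k<t$, (D2) then
gives $A_k=(o(1),o(1),1+o(1))$, and so $R_k=1+o(1)$. In this range
$Q_k(1)-Q_k(2)$ is $O(\epsilon)$ before $t^-$ and $\delta'+O(\epsilon)$ from
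$t^-+W$ on. Using (D1) on the windows of length $W$ at $0$, $t^-$ and $t$, we get
\[
G_{t+W}(3)=(1+o(1))\,t,\qquad
G_{t+W}(1)=(1+o(1))\,\delta'(t-t^-)=\Theta(\delta't).
\]

\emph{Stage 2: $t+W\le k<T$.} Now $Q_k(1)$ and $Q_k(2)$ both equal
$\beta\ell+O(\delta)$, while $Q_k(3)=\beta\ell-\ell/2+O(1)$. As long as
$G_k(3)\ge\tau$, (D2) gives $A_k=(O(1),O(1),-\ell/2+O(1))$, and so
$R_k=(1+o(1))\ell/2$. The increment of $G_k(3)$ is then $-1+o(1)$, and that of
$G_k(1)$ is $O(\delta/\ell)=o(\delta')$. The stage has at most $t/2$ iterations,
so by induction $G_k(3)\ge(\frac12-o(1))t\ge\tau$ throughout. After one more
window,
\[
G_{T+W}(3)\ge t/3,\qquad G_{T+W}(1)=\Theta(\delta't).
\]
In particular, $\tau\le G_{T+W}(1)\le G_{T+W}(3)-\tau$.

\emph{Stage 3: $k\ge T+W$.} All $Q$-values lie in $[0,\ell]$, so $R_k\le3\ell$.
Also $Q_k(1)\le\epsilon\le Q_k(3)$ and $Q_k(2)\ge3\ell/4$. Thus $G_k(1)$ falls by
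at least $1/5$ per iteration, and $G_k(3)-G_k(1)$ is nondecreasing. Let $T'$ be
the first $k>T+W$ with $G_k(1)<\tau$. Then $T'=T+O(\delta't)=(1+o(1))T$.

At time $T'-1$ the debts of actions $1$ and $3$ are at least $\tau$. By (D2) and
monotonicity, $V_k\ge\beta\ell-\delta'-\epsilon^2$ for all $k<T'$. At
$k=T'+10\tau$ we have $G_k(1)\le-\tau$ and $G_k(3)-G_k(1)\ge\tau$, so
$V_k\le\beta\epsilon+\epsilon^2\le\epsilon$.

\emph{Condition (P1).} Suppose $t^->0$. Before $t^-$, all $Q$-values are at least
$\beta\ell-\epsilon$. At time $W$, the first two are at most
$\beta\ell+\beta\epsilon$ and $G_W(3)\ge\tau$, so $V_W\le\beta\ell+\epsilon$.
Suppose instead that $t^-=0$. Then $Q_k(1)-Q_k(2)\ge\delta'/2$ for all $k<t$, so
also $G_W(1)\ge W\delta'/(6\Lambda)\ge\tau$. Hence
$V_W\le\beta\ell-\delta'+\epsilon$.
\end{proof}

\subsection{Construction and proof}\label{sec:assemble}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
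\textbf{The chain.}
Let $\mathcal I=[1+\omega,1+2\omega]$ and $x_*=1+3\omega/2$, and put
\[
u_*=\frac{x_*^3}{1+x_*+x_*^2}\in\Big[\frac13,\frac25\Big],\qquad
f(x)=1+u_*(1-x^{-3}).
\]
The function $f$ is increasing and strictly concave, and it fixes $1$ and $x_*$.
It therefore maps $\mathcal I$ into the interior of $\mathcal I$, with a margin
depending only on $\xi$. Also $(1+2\omega)^{r+3}\le\exp(2/5)<3/2$.

We construct steps $X_0,\dots,X_L$, where
$L=\lfloor H\log\Lambda/(50(r+1))\rfloor$. Their levels are denoted $\ell_j$, and
their times $T_j$ will satisfy $T_j/T_{j-1}\in\mathcal I$. Take $X_0=Z_n$ from
Lemma~\ref{lem:warm}. For $1\le j\le r+2$, obtain $X_j$ from $X_{j-1}$ by
Lemma~\ref{lem:delay} with $\sigma\equiv1$ and $u=3\omega/2$. Then
$T_j/T_{j-1}=x_*+o(1)\in\mathcal I$.

For $j\ge r+3$, first apply Lemma~\ref{lem:delay} to $X_{j-1}$, with $u=u_*$ and
the signal of $X_{j-4}$. This gives a state with profile
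$(\beta\ell_{j-1},1,T_{j-4},T)$, where
\begin{equation}\label{eq:ratio}
T/T_{j-1}=f(x)+o(1),\qquad x=(T_{j-1}/T_{j-4})^{1/3}\in\mathcal I .
\end{equation}
Then apply Lemma~\ref{lem:repair} $r$ times. The input of the $i$th application
has profile
\[
\big(\beta^i\ell_{j-1},\ \Lambda^{-(i-1)/2},\ T_{j-3-i},\ T\big).
\]
We take $\sigma$ to be the signal of $X_{j-3-i}$. We take $\sigma^-$ to be the
signal of $X_{j-4-i}$ if $i<r$, and $\sigma^-\equiv1$ if $i=r$.

Each application multiplies $T$ by $1+o(1)$, and $r$ is fixed. So
\eqref{eq:ratio} remains valid and $T/T_{j-1}\in\mathcal I$. It follows that
$1+\omega\le T/T_{j-3-i}\le(1+2\omega)^{i+3}\le3/2$, as the lemma requires. The
last application produces a step $X_j$ with
\[
\ell_j=\beta^{r+1}\ell_{j-1}-\Lambda^{-r/2},\qquad T_j/T_{j-1}\in\mathcal I .
\]
Each round uses only the definition of a step and the fact that the earlier
ratios lie in $\mathcal I$. Hence the $o(1)$ terms do not accumulate with $j$.
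The costs and transitions do not involve the times, so the MDP depends neither
on $\eta$ nor on the norm.

\medskip\noindent\textbf{The levels.}
The chain has at most $1+n+(r+1)L\le H\log\Lambda/40$ states. Each level equals
$\beta$ times the previous one, minus a nonnegative loss. The losses total at
most $n+r+2+L\Lambda^{-r/2}=O(\log\Lambda)$, because $H\le\Lambda^{r/2}$. Since
$\beta\ge\exp(-3/H)$, every level is at least
\[
\Lambda^{0.9-3/40}-O(\log\Lambda)\ge2\Lambda^{0.8},
\]
as assumed.

Always choosing action $1$ gives value $0$ at every nonabsorbing state, so this
policy is optimal. In the original units, for all $N<T_L$,
\[
e_N(X_L)\ge\alpha(\ell_L-\epsilon)\ge\alpha(2\Lambda)^{4/5}=\alpha^{1/5}H^{4/5}.
\]
Moreover,
$T_L\ge(1+\omega)^L\tau>(H/\alpha)^{c_\xi H}\lceil1/(\eta\alpha)\rceil$ for a
suitable $c_\xi>0$.

\medskip\noindent\textbf{From one state to all states.}
We use a standard restart construction. Keep the costs, take discount factor
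$\gamma$, and define a kernel $\widetilde P$ by
\[
\gamma\widetilde P(s'\mid s,a)=\beta P(s'\mid s,a)+(1-\gamma)\1_{\{s'=X_L\}} .
\]
It is stochastic because $\beta+1-\gamma=\gamma$. Since $\beta+2(1-\gamma)=1$,
substitution in the Bellman equation shows that, for every policy,
\[
\widetilde V^\pi(s)=V^\pi(s)+V^\pi(X_L),\qquad
\widetilde Q^\pi(s,a)=Q^\pi(s,a)+V^\pi(X_L).
\]
The advantages, and hence the iterates, are unchanged. Action $1$ remains
optimal. The new error at $s$ is $e_N(s)+e_N(X_L)\ge e_N(X_L)$, which proves the
theorem.
\end{proof}

\section{Proof of Corollaries~\ref{cor:sharp} and~\ref{cor:ent}}\label{app:cor}

\begin{proof}[Proof of Corollary~\ref{cor:sharp}]
Theorem~\ref{thm:unreg} gives $C^*\le9H^2\,16^J$. Since
$\log H\le\xi^{-1}\log(H/\alpha)$, we have $J=O_\xi(H\log(H/\alpha))$.

For the lower bound, take
$N=\lfloor(H/\alpha)^{c_\xi H}\rfloor\lceil1/(\eta\alpha)\rceil$ in
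Theorem~\ref{thm:lower}. With three actions $n_0\le2\lceil1/(\eta\alpha)\rceil$,
so
\[
\frac{N}{n_0}\min_se_N(s)\ge\frac14\Big(\frac H\alpha\Big)^{c_\xi H-1/5}.
\]
Both claims follow from $\min_se_N(s)\le F_N\le\norm{e_N}_\infty$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ent}]
Here $\bar h=\mu\log m=\varepsilon/(2H)$, so regularization raises each value by
an amount in $[0,\varepsilon/2]$. It therefore suffices to make the regularized
error at most $\varepsilon/2$. We have $B\le3H/2$, $M\le2H$ and
$\kappa\ge\alpha/(2KH)$. Theorem~\ref{thm:reg}(1) gives
$\norm{e_N}_\infty\le2H\exp(-N\theta/H)$, where
\[
\frac1\theta=1+\frac1{\eta\mu\kappa}\le1+\frac{4KH^2\log m}{\eta\alpha\varepsilon}.
\]
For the stated $N$, the error is at most $\varepsilon/2$.
\end{proof}

\end{document}
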